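# Multilevel Ensemble Kalman–Bucy Filters: The Cost of Coupling Without the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilevel ensemble Kalman–Bucy filter sums differences of fine and coarse Euler-discretized filters, whose random inputs are coupled without reference to the observations. We ask whether anything is lost by this, and show that the loss is exactly a squared logarithm. For the interacting system that is simulated in practice, the least cost of an error $\epsilon$ under the usual coupling is asymptotic to $\mathcal K\epsilon^{-2}\log_2(\epsilon)^2$, with $\mathcal K$ explicit. Optimizing over all couplings that are independent of the data multiplies this cost by $4\sqrt\pi/\Gamma(1/4)^2=0.539\ldots$, whatever the model and dimension. In contrast, an online coupling that rotates the noise through data-dependent angles achieves cost $\mathcal O(\epsilon^{-2})$, which no coupling can improve, and leaves the law of each filter unchanged. The results cover both the vanilla and the deterministic filter.

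## 1 Introduction

In filtering one tracks a hidden process $X$ through its conditional law given an observed process $Y$. For linear Gaussian models in continuous time, this law is described by the Kalman–Bucy equations. The ensemble Kalman–Bucy filter (EnKBF) approximates it by $N$ particles that interact through their sample covariance; see [3, 11].

Multilevel Monte Carlo (MLMC) [13] lowers the cost of time-discretized simulation by summing differences of coupled fine and coarse approximations. It was brought to discrete-time ensemble Kalman filters in [16, 17] and to the EnKBF by Chada, Jasra and Yu [6], whose method (MLEnKBF) has been extended in [2, 5, 19]. In [6] a mean square error (MSE) of $\epsilon^2$ is obtained at cost $\mathcal O(\epsilon^{-2}\log(\epsilon)^2)$ for an *ideal* system, in which the sample covariance is replaced by its large-$N$ limit. Bounds for the interacting system that are uniform in the level are left open in [6, 19]. We know of no lower bounds.

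The purpose of this article is to answer a different question: **should the coupling of the levels look at the data?** MLMC requires only that the fine noise and the coarse noise each be independent of $Y$. In [6] they are jointly independent of $Y$, and we call such couplings *blind*. For the ideal system blindness is harmless, since the strong error estimate in [6, Appendix C] already gives a level variance $\mathcal O(h^2/N)$ at step size $h$. In the interacting system the gain has a martingale part of size $N^{-1/2}$. Its iterated integral against the data contributes a variance of order $h/N$. We show that a coupling can remove this term only by using the data.

Several ideas that we use have precedents. The obstruction is related to that of Clark and Cameron [7], who keep the driving noise fixed, whereas we allow it to be recoupled arbitrarily. Improving strong rates by recoupling or rotating Brownian increments goes back to [8, 9]; see also [1]. Here one of the two drivers is the data, which cannot be altered. The antithetic method of [14] avoids iterated integrals by changing the estimator. Our expansion in $N^{-1/2}$ is a discrete-time counterpart of those in [4].

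### 1.1 Contributions

- We find the exact asymptotic cost of the MLEnKBF as implemented. This includes the deterministic variant, left open in [6, Remark 4.1], and needs no stability assumptions.
- We find the exact asymptotic cost of the best blind coupling. The squared logarithm remains, and the constant improves by a universal factor.
- We construct an online, data-dependent coupling of the same filters with cost $\mathcal O(\epsilon^{-2})$.

### 1.2 Outline

Section 2 describes the filters and couplings. Section 3 states the main result, Section 4 gives examples, and Section 5 concludes. The main result is proved in the Appendix.

## 2 Model and Method

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $T\in\mathbb N$ is fixed.

### 2.1 Kalman–Bucy Filters

Consider
$$dY_t=CX_t\,dt+dV_t,\qquad dX_t=AX_t\,dt+R^{1/2}dW_t,$$
with $(X_t,Y_t)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$, $Y_0=0$ and $X_0\sim\mathcal N(\mathcal M_0,\mathcal P_0)$. The standard Brownian motions $V,W$ and the variable $X_0$ are independent. We assume only that $R$ is positive definite and $C\ne0$. A general observation covariance $R_2>0$ is covered by multiplying $Y$ and $C$ by $R_2^{-1/2}$.

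Let $S=C^\top C$ and $\mathrm{Ricc}(P)=AP+PA^\top-PSP+R$. The conditional mean and covariance satisfy
$$d\mathcal M_t=A\mathcal M_t\,dt+\mathcal P_tC^\top d\mathcal I_t,\qquad \partial_t\mathcal P_t=\mathrm{Ricc}(\mathcal P_t),\tag{2.1}$$
where the innovation $\mathcal I_t=Y_t-\int_0^tC\mathcal M_s\,ds$ is a Brownian motion. Put $F(P)=A-PS$, and define $\Phi$ by $\partial_t\Phi_t=-\Phi_tF(\mathcal P_t)$, $\Phi_T=I$.

### 2.2 Ensemble Kalman–Bucy Filters

Take $\kappa=1$ for the vanilla filter and $\kappa=0$ for the deterministic one, and set
$$G(P)=A-\tfrac{1+\kappa}2PS,\qquad \sigma(P)=\big[R^{1/2},\,-\kappa PC^\top\big].$$
Let $h=\Delta_l=2^{-l}$, $n=T/h$, $t_k=kh$ and $\delta Y_k=Y_{t_{k+1}}-Y_{t_k}$. The discretized EnKBF has $N\ge2$ particles, initially i.i.d. $\mathcal N(\mathcal M_0,\mathcal P_0)$, which evolve by
$$\xi^i_{k+1}=(I+hA)\xi^i_k+P_kC^\top\Big(\delta Y_k-hC\big[\tfrac{1+\kappa}2\xi_k^i+\tfrac{1-\kappa}2m_k\big]\Big)+\sigma(P_k)\bar w^i_k .$$
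Here $m_k$ and $P_k$ are the sample mean and the unbiased sample covariance, and the $\bar w_k^i$ are i.i.d. $\mathcal N(0,hI_{d_x+d_y})$.

Put $\nu=N-1$. As in [10], we apply to the particle index an orthogonal matrix whose first row is constant. This gives the equivalent system
$$m_{k+1}=(I+hF(P_k))m_k+P_kC^\top\delta Y_k+N^{-1/2}\sigma(P_k)w^0_k,\qquad m_0=\mathcal M_0+N^{-1/2}e_0^0,\tag{2.2}$$
$$e^j_{k+1}=(I+hG(P_k))e^j_k+\sigma(P_k)w^j_k\quad(1\le j\le\nu),\qquad P_k=\frac1\nu\sum_{j=1}^\nu e^j_ke_k^{j\top}.\tag{2.3}$$
The *noise* of the filter is the independent family $e_0^j\sim\mathcal N(0,\mathcal P_0)$, $w_k^j\sim\mathcal N(0,hI)$, $0\le j\le\nu$. We write $e_k$ and $w_k$ for the collections over $1\le j\le\nu$. For two such collections of vectors in $\mathbb R^{d_x}$, put
$$\mathcal Z(z,\omega)=\frac1\nu\sum_{j=1}^\nu\big(z^j\omega^{j\top}+\omega^jz^{j\top}\big).$$

### 2.3 Multilevel EnKBF

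At level $l\ge1$ one runs a fine filter with step $h=\Delta_l$ and a coarse filter with step $2h$, both with $N_l$ particles. We mark them by superscripts $f$ and $c$.

A **coupling** is a joint law of $Y$ and the two noises under which each noise has its prescribed law and is independent of $Y$. It is **blind** if the pair of noises is independent of $Y$. The **synchronous** coupling of [6] is the blind coupling $e_0^{j,c}=e_0^{j,f}$, $w_k^{j,c}=w_{2k}^{j,f}+w_{2k+1}^{j,f}$.

Let $D_l$ be the fine sample mean minus the coarse sample mean at time $T$. Let $D_0$ be the sample mean of a single filter with step $\Delta_0$ and $N_0$ particles. Given $Y$, the levels are independent of each other and of $X$. The estimator, its cost and its error are
$$m^{ML}=\sum_{l=0}^LD_l,\qquad \mathrm{Cost}=\sum_{l=0}^LN_l\Delta_l^{-1},\qquad \mathcal E=\mathbb E\big[|m^{ML}-\mathcal M_T|^2\wedge1\big].\tag{2.4}$$
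We cap the loss because Euler schemes with superlinear coefficients can have divergent moments [18]. Alternatively, one can use the **safeguarded** filter. In it, $P_k$ is replaced in the coefficients of (2.2)–(2.3) by its projection $\tilde P_k$ onto a sufficiently large fixed ball.

### 2.4 Block Couplings

Let $b$ be a power of two, and let $O\in\mathbb R^{b\times2b}$ satisfy $OO^\top=2I$ and $\mathbf 1^\top O=\mathbf 1^\top$. Start both filters from the same ensemble. Cut each scalar coordinate of each $w^{j,f}$ into blocks of $2b$ increments, and apply $O$ to each block to obtain the coarse increments. On levels with $2bh>1$, use the synchronous coupling. This **block coupling** is blind.

For $x\sim\mathcal N(0,I_{2b})$, with indices starting at zero, define
$$f_i=\sum_{i'<i}x_{i'},\qquad c_k=\sum_{k'<k}(Ox)_{k'},\qquad \vartheta(O)=\frac1b\sum_{i=0}^{2b-1}\mathbb E\big(f_i-c_{\lfloor i/2\rfloor}\big)^2.\tag{2.5}$$
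The synchronous coupling has $b=1$ and $\vartheta=1$.

### 2.5 The Rotation Coupling

During coarse step $k$ the fine filter updates its gain once more than the coarse filter. To leading order this adds $\mathcal Z(e,\sigma w^f_{2k})C^\top\delta Y_{2k+1}$ to its mean, where $\delta Y$ denotes fine increments. We hide this term in noise that the coarse filter has not yet used.

Group the coarse steps into consecutive windows of $r=\lceil h^{-1/2}\rceil$ steps, generating noise beyond time $T$ when necessary. Initialize the coarse noise synchronously, and let $\omega_k$ denote the first $d_x$ coordinates of $w_k^{0,c}$. The fine filter is left untouched. Coarse step $k$ proceeds as follows.

1. Let $\rho=(2r)^{-1/2}\sum_{k'}\omega_{k'}$, summing the current values over the window after the one containing $k$.
2. Define linear maps
$$K_kw=\sqrt{\tfrac N{2r}}\,R^{-1/2}\mathcal Z\big(e_k^c,\sigma(P^c_k)w\big)C^\top\delta Y_{2k+1},\qquad J_k(w,\rho)=(-K_k^\top\rho,\;K_kw),$$
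and set $(w',\rho')=\exp(J_k)(w^f_{2k},\rho)$.
3. Add $\sqrt{2/r}\,(\rho'-\rho)$ to each $\omega_{k'}$ in that window. Advance the coarse filter using $w^{0,c}_k$ and $w_k^c=w'+w^f_{2k+1}$.

No future data are used. Since $J_k$ has rank at most $2d_x$, and the shifts in step 3 can be accumulated, a step takes $\mathcal O(N)$ operations in fixed dimension. Thus (2.4) still measures the work up to a constant factor.

**Proposition 2.1.** *This construction is a coupling, with or without the safeguard. At step $k$, conditionally on $Y$ and $K_k$, the vector $(w_{2k}^f,\rho)$ is $\mathcal N(0,hI)$.*

*Proof.* Condition on $Y$. Consider a working copy of the Gaussian array formed by the initial variables, the $w_i^f$ and the $w_k^{0,c}$. In each window, use as coordinates $\rho$ and its orthogonal complement. Step $k$ overwrites $(w^f_{2k},\rho)$ by $(w',\rho')$.

Suppose the array has its original law before the step. Then the overwritten coordinates are $\mathcal N(0,hI)$ and independent of the rest. The matrix $\exp(J_k)$ is orthogonal, and it depends only on the initial variables and on the current entries $w_i^f$ with $i<2k$. Hence the step preserves the law of the array.

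Entries are never changed after the coarse filter has used them. So the coarse noise is obtained from the final array by synchronous summation, and has the prescribed law for every value of $Y$. ∎

## 3 Main Result

Let $\mathcal C_{\rm syn}(\epsilon)$ be the least cost at which $\mathcal E\le\epsilon^2$, over all $L$ and all $N_0,\dots,N_L\ge2$, under the synchronous coupling. Define $\mathcal C_{\rm rot}$ likewise for the rotation coupling. Define $\mathcal C_{\rm blind}$ and $\mathcal C_{\rm all}$ by also minimizing, at every level, over all blind couplings and over all couplings respectively.

With $\Sigma_t=R+\kappa\mathcal P_tS\mathcal P_t$, put
$$\gamma(t)=\operatorname{tr}(\Phi_t\mathcal P_t\Phi_t^\top)\operatorname{tr}(S\Sigma_t)+\operatorname{tr}(\Phi_t\Sigma_t\Phi_t^\top)\operatorname{tr}(S\mathcal P_t)+2\operatorname{tr}(\Phi_t\mathcal P_tS\Sigma_t\Phi_t^\top),$$
$$\mathcal K=\frac12\int_0^T\gamma(t)\,dt,\qquad \theta=\frac{4\sqrt\pi}{\Gamma(1/4)^2}=0.5393\ldots$$

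**Theorem 3.1.** *Let $\kappa\in\{0,1\}$. Then $\mathcal K>0$ and, as $\epsilon\to0$:*

1. $\mathcal C_{\rm syn}(\epsilon)\sim\mathcal K\,\epsilon^{-2}\log_2(\epsilon)^2$;
2. $\mathcal C_{\rm blind}(\epsilon)\sim\theta\mathcal K\,\epsilon^{-2}\log_2(\epsilon)^2$;
3. $\mathsf c\,\epsilon^{-2}\le\mathcal C_{\rm all}(\epsilon)\le\mathcal C_{\rm rot}(\epsilon)\le\mathsf C\,\epsilon^{-2}$ *for some constants* $0<\mathsf c\le\mathsf C<\infty$.

*The lower bounds hold a fortiori for the ordinary MSE. The upper bounds hold for the ordinary MSE if the filters are safeguarded.*

The rate stated in [6] for the ideal system is therefore the true rate of the implemented one, for a reason that the ideal system cannot detect. Part 2 allows couplings that are nonlinear, mix the particles, anticipate the noise and depend on the model. Block couplings, which do not depend on the model, nevertheless approach the optimum.

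**Remark 3.1.** The constant $\theta$ solves a transport problem. Take two Gaussian random walks approximating Brownian motion, with steps $h$ and $2h$, held constant between steps. The proof shows that their least mean squared $L^2[0,T]$ distance is asymptotically $\theta$ times the synchronous one. Under a blind coupling, Itô's isometry makes such a distance between the two gains a lower bound for the level variance.

**Remark 3.2.** The lower bounds concern the estimator (2.4). They do not cover other estimators, for instance those with control variates or a direct solution of (2.1). We make no claim of uniformity in $T$ or in the dimension.

## 4 Examples

Let $d_x=d_y=1$ and $\lambda=\sqrt{A^2+RS}$, and start from the steady state $\mathcal P_0=(A+\lambda)/S$. Then $\Phi_t=\exp(-\lambda(T-t))$ and
$$\mathcal K=S\mathcal P_0\,(R+\kappa S\mathcal P_0^2)\,\frac{1-\exp(-2\lambda T)}{\lambda}.$$
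For $A=0$ this equals $(1+\kappa)R(1-\exp(-2\lambda T))$. In that case the deterministic MLEnKBF costs asymptotically half as much as the vanilla one.

Short blocks already give a saving in every model. For $b=2$, the construction in Lemma C.2 maps four fine increments to the two coarse increments
$$\frac{x_0+x_1+x_2+x_3}2\pm\frac{3x_0+3x_1-x_2-5x_3}{\sqrt{44}}.$$
By (2.5), $\vartheta=(5-\sqrt{11})/2=0.841\ldots$

## 5 Conclusion

The squared logarithm in the cost of the MLEnKBF is the price of coupling the levels without the data. Blind couplings can save at most about 46% of the cost, while a data-dependent coupling removes the logarithm. It would be natural to extend the result to nonlinear signals, and to singular $R$, for which our rotation is not defined.

# Appendix

## A Introduction

Appendix B expands a single filter uniformly in $h$. Appendix C treats blind couplings and Appendix D the rotation coupling. Appendix E proves Theorem 3.1.

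We write $U=\mathcal O_*(a)$ if $\mathbb E[|U|^q]^{1/q}\le\mathsf C_qa$ for every $q\geq2$, uniformly in $h$, $N$ and all indices. Such bounds multiply, by Hölder's inequality. The symbol $\mathrm{md}(a)$ denotes a martingale difference sequence that is $\mathcal O_*(a)$. Put
$$\sigma_t=\sigma(\mathcal P_t),\qquad \tau=hN^{-1/2}+N^{-1}.$$
We use three standard facts.

**(F1)** If $d_k=\mathcal O_*(a_k)$ are martingale differences in a Euclidean space, then $\max_k|\sum_{i\le k}d_i|=\mathcal O_*((\sum a_k^2)^{1/2})$, with constants independent of the dimension. This follows from the Burkholder and Minkowski inequalities. In particular, an average of $\nu$ conditionally independent, centred $\mathcal O_*(a)$ terms is $\mathcal O_*(aN^{-1/2})$.

**(F2)** If $x_0=\mathcal O_*(a)$ and $x_{k+1}=x_k+\mathcal O(h|x_k|)+\mathrm{md}(a\sqrt h)+\mathcal O_*(ah)$, then $\max_{k\le n}|x_k|=\mathcal O_*(a)$. This follows from (F1) and Gronwall's lemma, applied pathwise.

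**(F3)** If $U$ is a vector-valued polynomial of degree at most two in Gaussian variables, then $\mathbb P(|U|^2\ge\frac12\mathbb E|U|^2)\ge\mathsf c$ for a universal $\mathsf c>0$. This follows from hypercontractivity and the Paley–Zygmund inequality.

Let $(z^j,w^j)$ be i.i.d., with $z^j\sim\mathcal N(0,\mathcal P_t+\mathcal O(h))$ independent of $w^j\sim\mathcal N(0,sI)$. Expanding the square gives
$$\mathbb E\big|\Phi_t\mathcal Z(z,\sigma_tw)C^\top\big|^2=\frac s\nu\big(\gamma(t)+\mathcal O(h)\big).\tag{A.1}$$
For fixed $z,v\in\mathbb R^{d_x}$ and $\omega\sim\mathcal N(0,\Sigma)$ with $\Sigma\ge R$, we also have
$$\mathbb E\big|(z\omega^\top+\omega z^\top)v\big|^2\ge\lambda_{\min}(R)\,\big|zv^\top+(z^\top v)I\big|^2\ge\lambda_{\min}(R)|z|^2|v|^2.\tag{A.2}$$
Since $\Phi_t$ is invertible, $C\neq0$ and $\mathcal P_t>0$ for $t>0$, this shows that $\mathcal K>0$.

## B Results for the Discretized Ensemble Kalman–Bucy Filter

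Set $p_0=\mathcal P_0$, $\mu_0=\mathcal M_0$, $\iota_k=\delta Y_k-hC\mu_k$, and
$$p_{k+1}=p_k+h\,\mathrm{Ricc}(p_k)+h^2G(p_k)p_kG(p_k)^\top,\qquad \mu_{k+1}=(I+hA)\mu_k+p_kC^\top\iota_k .$$

**Lemma B.1.** *We have $p_k=\mathcal P_{t_k}+\mathcal O(h)$, $\mu_k=\mathcal M_{t_k}+\mathcal O_*(h)$ and $\iota_k=\delta\mathcal I_k+\mathrm{md}(h^{3/2})+\mathcal O_*(h^2)$, in the filtration of $Y$.*

*Proof.* The recursion for $p$ is a first-order scheme for a smooth ODE whose solution exists on $[0,T]$. This gives the first claim for small $h$, and the finitely many other levels affect only the constant. By (2.1),
$$\mathcal M_{t_{k+1}}=(I+hA)\mathcal M_{t_k}+p_kC^\top\delta\mathcal I_k+\mathrm{md}(h^{3/2})+\mathcal O_*(h^2),$$
$$\iota_k=\delta\mathcal I_k+hC(\mathcal M_{t_k}-\mu_k)+\mathrm{md}(h^{3/2})+\mathcal O_*(h^2).$$
Applying (F2) to $\mathcal M_{t_k}-\mu_k$ gives the other claims. ∎

For the safeguard, take any ball centred at zero with radius at least $1+\sup_{l,k}|p_k|$. **Filters are safeguarded from now on, unless stated otherwise.**

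Define $z_0^j=e_0^j$ and $z^j_{k+1}=(I+hG(p_k))z_k^j+\sigma(p_k)w_k^j$. Then $z_k^1,\dots,z_k^\nu$ are i.i.d. $\mathcal N(0,p_k)$. With $F,G$ evaluated at $\mathcal P_t$, let
$$\mathcal A_tQ=FQ+QF^\top,\qquad \mathcal B_tQ=(F-G)Q+Q(F-G)^\top.$$
Put $Q_k=\hat Q_k+\check Q_k$, where
$$\hat Q_k=\frac1\nu\sum_{j=1}^\nu z_k^jz_k^{j\top}-p_k,\qquad \check Q_{k+1}=\check Q_k+h\big(\mathcal A_{t_k}\check Q_k+\mathcal B_{t_k}\hat Q_k\big),\quad\check Q_0=0.\tag{B.1}$$
Both terms are centred and $\mathcal O_*(N^{-1/2})$. Finally, define
$$u=N^{-1/2}\Big(\Phi_0e_0^0+\sum_{k<n}\Phi_{t_k}\sigma_{t_k}w_k^0\Big)+\sum_{k<n}\Phi_{t_k}Q_kC^\top\delta\mathcal I_k .\tag{B.2}$$
Then $u=\mathcal O_*(N^{-1/2})$ and $\mathbb E[u\mid Y]=0$.

**Lemma B.2.**

(a) *Both $\max_k|P_k-p_k|$ and $e_k^j-z_k^j$ are $\mathcal O_*(N^{-1/2})$. For every $q$, the probability that the safeguard ever acts is $\mathcal O(N^{-q})$.*

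(b) $\tilde P_k=p_k+Q_k+\mathcal O_*(\tau)$.

(c) $m_n=\mu_n+u+\mathcal O_*(\tau)$.

*Proof.* (a) The coefficients are bounded, so $e_k^j=\mathcal O_*(1)$ by (F2). Write $B=I+hG(\tilde P_k)$ and $\sigma=\sigma(\tilde P_k)$. Then
$$P_{k+1}=BP_kB^\top+h\sigma\sigma^\top+M_k,\qquad M_k=\mathcal Z(Be_k,\sigma w_k)+\frac1\nu\sum_{j=1}^\nu\sigma(w_k^jw_k^{j\top}-hI)\sigma^\top.\tag{B.3}$$
By (F1), $M_k=\mathrm{md}(\sqrt{h/N})$. The sequence $p_k$ obeys the same recursion without $M_k$, and the projection is $1$-Lipschitz. Hence $x_k=P_k-p_k$ satisfies
$$x_{k+1}=x_k+\mathcal O(h|x_k|)+M_k,\tag{B.4}$$
and (F2) bounds $\max_k|x_k|$. Subtracting the recursions for $e^j$ and $z^j$ and using (F2) again bounds their difference. The safeguard acts only if $\max_k|x_k|>1$, so Markov's inequality finishes (a).

(b) We have
$$x_{k+1}=x_k+h\mathcal A_{t_k}x_k+M_k+\mathcal O(h|x_k|^2+h^2|x_k|).$$
For $|x_k|\le1$ this follows by expanding $\mathrm{Ricc}$, and otherwise from (B.4). Define $\hat M_k$ like $M_k$, with $(z_k,p_k)$ in place of $(e_k,\tilde P_k)$. Then
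$$Q_{k+1}=Q_k+h\mathcal A_{t_k}Q_k+\hat M_k+\mathcal O(h^2|\hat Q_k|),\qquad Q_0=x_0.$$
By (a) and (F1), $M_k-\hat M_k=\mathrm{md}(\sqrt h/N)$. So $x_k-Q_k=\mathcal O_*(\tau)$ by (F2). Also $|\tilde P_k-P_k|\le|x_k|^2=\mathcal O_*(1/N)$.

(c) The difference $y_k=m_k-\mu_k$ satisfies
$$y_{k+1}=(I+hF(\tilde P_k))y_k+(\tilde P_k-p_k)C^\top\iota_k+N^{-1/2}\sigma(\tilde P_k)w_k^0 .$$
The process $\tilde P$ is independent of $(Y,w^0)$, so Lemma B.1 and (F2) give $y_k=\mathcal O_*(N^{-1/2})$. Moreover,
$$\Phi_{t_{k+1}}(I+hF(\tilde P_k))=\Phi_{t_k}+\mathcal O_*(h^2+hN^{-1/2}).$$
Together with (b) and Lemma B.1, this gives
$$\Phi_{t_{k+1}}y_{k+1}-\Phi_{t_k}y_k=\Phi_{t_k}\big(Q_kC^\top\delta\mathcal I_k+N^{-1/2}\sigma_{t_k}w^0_k\big)+\mathrm{md}(\tau\sqrt h)+\mathcal O_*(\tau h).$$
Sum over $k$ and use (F1). ∎

This lemma involves only the joint law of $Y$ and one noise. It therefore applies to each filter in any coupling.

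## C Results for Blind Couplings

### C.1 Block Couplings

For a fine index $i$, let $t(i)$ be the starting time of its block and $z_{(i)}$ the value of $z^c$ at that time. Let $\beta_i$ be the sum of the fine increments $w^f$ over $[t(i),ih]$, minus the sum of the coarse increments $w^c$ over $[t(i),2\lfloor i/2\rfloor h]$.

**Proposition C.1.** *For a fixed block coupling,*
$$u^f-u^c=\sum_{i<n}\Phi_{t(i)}\mathcal Z\big(z_{(i)},\sigma_{t(i)}\beta_i\big)C^\top\delta\mathcal I_i+\mathcal O_*(hN^{-1/2}).\tag{C.1}$$
*The sum has second moment $(\vartheta(O)\mathcal K+\mathcal O(h))h/\nu$.*

*Proof.* Across a block starting at time $t$, both $z^{j,f}$ and $z^{j,c}$ are updated by
$$z\mapsto\big(I+2bhG(\mathcal P_t)\big)z+\sigma_t\cdot(\text{block sum of the increments})+\mathrm{md}(h^{3/2})+\mathcal O_*(h^2).$$
The block sums agree, so by (F2) the two processes differ by $\mathcal O_*(h)$ at block endpoints. Within a block, each equals $z^j_{(i)}+\mathcal O_*(\sqrt h)$, and
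$$z_i^{j,f}-z^{j,c}_{\lfloor i/2\rfloor}=\sigma_{t(i)}\beta_i^j+\mathcal O_*(h).$$
Take the difference of their outer products, centre it, and average over the independent indices $j$. Writing $\mathcal Z_i=\mathcal Z(z_{(i)},\sigma_{t(i)}\beta_i)$, we get from (F1)
$$\hat Q^f_i-\hat Q^c_{\lfloor i/2\rfloor}=\mathcal Z_i+\mathcal O_*(hN^{-1/2}).$$

By (B.1), the increment of $\check Q^f-\check Q^c$ across a block is
$$2bh\,\mathcal A_t(\check Q^f-\check Q^c)+h\sum_{i\in\text{block}}\mathcal B_t\mathcal Z_i+\mathcal O_*(h^2N^{-1/2}).$$
The middle term is $\mathrm{md}(h^{3/2}N^{-1/2})$. Hence $\check Q^f-\check Q^c=\mathcal O_*(hN^{-1/2})$ at block endpoints. The same holds inside blocks, since single increments of $\check Q$ have that size.

The $w^0$ terms in (B.2) differ by independent centred block contributions of size $\mathcal O_*(h^{3/2}N^{-1/2})$. As the pair of noises is independent of $\mathcal I$, (F1) now gives (C.1).

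By Itô's isometry, (A.1) and (2.5), the block starting at $t$ contributes $bh^2\vartheta(O)(\gamma(t)+\mathcal O(h))/\nu$ to the second moment. Summing over blocks of length $2bh$ completes the proof. ∎

Let $\Lambda$ be the $(b-1)\times(b-1)$ tridiagonal matrix with diagonal entries $2$ and off-diagonal entries $-1$. Its eigenvalues are $\lambda_j=4\sin^2(j\pi/2b)$, and $\Lambda^{-1}(j,k)=j\wedge k-jk/b$. Put
$$s_b=\sum_{j=1}^{b-1}\lambda_j^{-1}\Big(\sqrt2-\sqrt{2-\lambda_j/4}\Big)^2 .$$
For elements $f_i,c_k$ of any Hilbert space, and $a_k=(f_{2k}+f_{2k+1})/2$, we have
$$\sum_{i<2b}\|f_i-c_{\lfloor i/2\rfloor}\|^2=\frac12\sum_{k<b}\|f_{2k+1}-f_{2k}\|^2+2\sum_{k<b}\|a_k-c_k\|^2.\tag{C.2}$$

**Lemma C.2.** *As $b\to\infty$, $\frac12+2s_b/b\to\theta$. There are block couplings with $\vartheta(O_b)\to\theta$.*

*Proof.* By convergence of Riemann sums, the first limit is
$$\frac4\pi\int_0^{\pi/2}\frac{1-\sqrt{1-\frac12\sin^2\phi}}{\sin^2\phi}\,d\phi=\frac2\pi\int_0^{\pi/2}\frac{\cos^2\phi\,d\phi}{\sqrt{1-\frac12\sin^2\phi}}=\frac{2\sqrt2}\pi\int_0^1\frac{t^2\,dt}{\sqrt{1-t^4}}=\theta.$$
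Here we integrated by parts, substituted $t=\cos\phi$, and evaluated a Beta integral.

Now take $x$ and $f$ as in (2.5), and let $s=\sum_i x_i$. Let $a^\circ_k=a_k-\frac{2k+1/2}{2b}s$ for $1\le k<b$. The vector $a^\circ$ is independent of $s$. Since $\operatorname{Cov}(a_j,a_k)=2(j\wedge k)+\frac12-\frac14\mathbb 1_{j=k}$, its covariance is
$$\Xi=\Xi_*+\varphi\mathbf 1^\top+\mathbf 1\varphi^\top,\qquad \Xi_*=2\Lambda^{-1}-\tfrac14I,\qquad\varphi_k=\tfrac14-\tfrac k{2b}-\tfrac1{16b}.$$
We have $\Xi_*\ge\Lambda^{-1}$ because $\Lambda\le4I$. Also $\Xi\ge\Lambda^{-1}$, because conditioning on the even-indexed $x_i$, in addition to $s$, leaves a random walk bridge with covariance $\Lambda^{-1}$.

Set $c^\circ=(2\Lambda^{-1})^{1/2}\Xi^{-1/2}a^\circ$ and $c_k=c_k^\circ+ks/b$, with $c_0=0$ and $c_b=s$. Then $c$ is linear in $x$ and has i.i.d. $\mathcal N(0,2)$ increments, so it defines an admissible $O_b$. By (C.2),
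$$b\,\vartheta(O_b)=\tfrac b2+2\big|\Xi^{1/2}-(2\Lambda^{-1})^{1/2}\big|^2+\mathcal O(1).$$
As $|\Xi_*^{1/2}-(2\Lambda^{-1})^{1/2}|^2=s_b$, it remains to show that $H=\Xi^{1/2}-\Xi_*^{1/2}$ satisfies $|H|^2=o(b)$.

We have $\mathcal LH:=\Xi^{1/2}H+H\Xi_*^{1/2}=\Xi-\Xi_*$. Working in eigenbases of $\Xi$ and $\Xi_*$, and using the two lower bounds above, gives
$$|\mathcal L^{-1}(vw^\top)|^2\le\min\big\{(v^\top\Lambda v)|w|^2,\;|v|^2(w^\top\Lambda w)\big\}.$$
Split $\mathbf 1=\chi+(\mathbf 1-\chi)$, with $\chi_k=\min\{1,k/\sqrt b,(b-k)/\sqrt b\}$. Then
$$|\varphi|^2=\mathcal O(b),\quad\chi^\top\Lambda\chi=\mathcal O(b^{-1/2}),\quad\varphi^\top\Lambda\varphi=\mathcal O(1),\quad|\mathbf 1-\chi|^2=\mathcal O(b^{1/2}).$$
Hence $|H|^2=\mathcal O(b^{1/2})$. ∎

### C.2 Lower Bounds

By (2.2), $m_n=\zeta+\int_0^Tg(t)\,dY_t$, where $\zeta$ and $g$ depend only on the noise. On $[t_k,t_{k+1})$ the *kernel* $g$ equals
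$$g_k=\Pi_{k+1}\tilde P_kC^\top,\qquad \Pi_k=(I+hF(\tilde P_{n-1}))\cdots(I+hF(\tilde P_k)),\quad \Pi_n=I.$$
Without the safeguard the same holds with $P$ in place of $\tilde P$. Define the level variance $\mathcal V_l=\mathbb E|D_l-\mathbb E[D_l\mid Y]|^2$.

**Proposition C.3.** *As $h\to0$ and $N\to\infty$, uniformly over blind couplings,*
$$\mathcal V_l\ge(\theta\mathcal K-o(1))\,h/N.$$

*Proof.* Let $f_i$ and $c_k$ be the centred fine and coarse kernel values, viewed in the Hilbert space of square-integrable random matrices. By blindness, conditionally on both noises and on $X$, the process $V$ is still a Brownian motion. Itô's isometry therefore gives
$$\mathcal V_l\ge h\sum_{i<n}\|f_i-c_{\lfloor i/2\rfloor}\|^2.\tag{C.3}$$

For a single filter,
$$g_{k+1}-g_k=\Pi_{k+2}\big[\tilde P_{k+1}-\tilde P_k-hF(\tilde P_{k+1})\tilde P_k\big]C^\top.$$
Put $\tau'=hN^{-1/2}+\sqrt h/N$, which is $o(\sqrt{h/N})$. Replacing $\tilde P_{k+1}-\tilde P_k$ by $P_{k+1}-P_k$ causes an error of at most $2|P_{k+1}-P_k|$, and only when the safeguard acts. This error is $\mathcal O_*(\sqrt h/N)$.

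By (B.3), (B.4) and Lemma B.2(a), the bracket is thus a deterministic $\mathcal O(h)$ term plus $\mathcal Z(z_k,\sigma_{t_k}w_k)+\mathcal O_*(\tau')$. Also, $\Pi_{k+2}$ is within $\mathcal O_*(N^{-1/2})$ of a deterministic matrix $\Phi_{t_k}+\mathcal O(h)$. So the centred kernel increments are
$$\Phi_{t_k}\mathcal Z(z_k,\sigma_{t_k}w_k)C^\top+\mathcal O_*(\tau').$$
The leading terms are orthogonal for different $k$.

Fix $b$, consider a block of $b$ coarse steps starting at time $t$, and rescale $f$ and $c$ by $\sqrt{N/h}$. By (A.1), the increments of $f$ in this block have Gram matrix $\gamma(t)I+o(1)$, and those of $c$ have Gram matrix $2\gamma(t)I+o(1)$. Each increment of $a$ combines three consecutive increments of $f$ with weights $\frac12,1,\frac12$. Hence the increments of $a$ have Gram matrix $\gamma(t)(2I-\Lambda/4)+o(1)$. These errors are uniform over blocks, and depend only on the marginal laws.

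Let $\nabla$ be the $(b-1)\times b$ difference matrix. Then $\nabla\nabla^\top=\Lambda$, so $\nabla^\top\Lambda^{-1}\nabla\le I$. With $v_j$ the orthonormal eigenvectors of $\Lambda$, we obtain a bound of Gelbrich's type [12]:
$$\sum_{k<b}\|a_k-c_k\|^2\ge\sum_j\frac{\|v_j^\top\nabla a-v_j^\top\nabla c\|^2}{\lambda_j}\ge\sum_j\frac{\big(\|v_j^\top\nabla a\|-\|v_j^\top\nabla c\|\big)^2}{\lambda_j}=\gamma(t)s_b+o(1).$$
Insert this in (C.2) and sum over blocks in (C.3). The result is
$$\mathcal V_l\ge\big(\mathcal K(\tfrac12+2s_b/b)-o(1)\big)h/N.$$
Let $b\to\infty$ and use Lemma C.2. ∎

Proposition C.3 needs large ensembles. The next lemma shows that an accurate estimator must have them.

**Lemma C.4.** *There exist $\mathsf c>0$ and $l_*$ such that every unsafeguarded estimator with blind couplings satisfies $\mathcal E\ge\mathsf c\Delta_L^2$, and $\mathcal E\ge\mathsf c\Delta_l^2/N_l$ for $l_*\le l\le L$.*

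*Proof.* Let $g^{ML}$ be the kernel of $m^{ML}$. The kernel of $\mathcal M_T$ is $g^*(t)=\Phi_t\mathcal P_tC^\top$. Given all the noises and $X$, the error is Gaussian, and the trace of its covariance is $\int_0^T|g^{ML}-g^*|^2dt$. By (F3),
$$\mathcal E\ge\mathsf c\,\mathbb E\Big[1\wedge\int_0^T|g^{ML}-g^*|^2dt\Big].\tag{C.4}$$

*First bound.* We have $\partial_tg^*=\Phi_t(\mathcal P_tA^\top+R)C^\top$. Suppose this vanishes on $[0,T]$. By analyticity, $CA\mathcal P_t=-CR$ for all $t\ge0$. Then $\partial_t(C\mathcal P_tC^\top)\le-CRC^\top$ for all $t$, contradicting $\mathcal P_t\ge0$.

So some entry of $\partial_tg^*$ is bounded away from zero on an interval. Since $g^{ML}$ is a step function of mesh $\Delta_L$, the integral in (C.4) is at least $\mathsf c\Delta_L^2$.

*Second bound.* We claim that for small $h$ and all $N\ge2$,
$$\mathbb P(\mathsf c\le\operatorname{tr}P_{n-2}\le\mathsf C)\ge\tfrac12.\tag{C.5}$$
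For $N$ above a fixed threshold this follows from Lemma B.2(a).

For each of the finitely many other $N$, (2.3) is the Euler scheme of an SDE with polynomial coefficients. That SDE does not explode, because $\operatorname{tr}P$ has drift $\operatorname{tr}\mathrm{Ricc}(P)\le\mathsf C(1+\operatorname{tr}P)$. Euler schemes for non-exploding, locally Lipschitz SDEs converge in probability, uniformly on $[0,T]$; see [15]. The SDE is elliptic since $R>0$, so its law at time $T$ has a density. This proves (C.5).

Next,
$$g_{n-1}-g_{n-2}=P_{n-1}(I+hSP_{n-2})C^\top-(I+hA)P_{n-2}C^\top.$$
Given the past, this is a quadratic polynomial in $w_{n-2}$. By (B.3), its linear part is $\mathcal Z(Be_{n-2},\sigma w_{n-2})(I+hSP_{n-2})C^\top$, and this is orthogonal to the remaining terms. On the event in (C.5), for small $h$, (A.2) bounds its conditional second moment below by $\mathsf ch/N$. Thus (F3) gives, for every fixed matrix $H$,
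$$\mathbb P\big(|g_{n-1}-g_{n-2}-H|^2\ge\mathsf ch/N\big)\ge\mathsf c.\tag{C.6}$$

Take $h=\Delta_l$ and integrate $g^{ML}-g^*$ against the normalized Haar function on $[T-2h,T)$. The coarse filter of level $l$ contributes zero. The fine filter contributes $\pm\sqrt{h/2}\,(g_{n-1}-g_{n-2})$, which is independent of the other levels. Conditioning on those levels and combining (C.6), Cauchy–Schwarz and (C.4) gives $\mathcal E\ge\mathsf ch^2/N_l$. ∎

## D Results for the Rotation Coupling

**Proposition D.1.** *Under the rotation coupling, $u^f-u^c=\mathcal O_*(h^{3/4}N^{-1/2}+N^{-1})$.*

*Proof.* Let the superscript $s$ mark the coarse quantities obtained synchronously from the same fine noise. We show that $u^c-u^s$ reproduces the leading term of $u^f-u^s$.

*Step 1: one rotation.* By Cauchy–Schwarz,
$$|K_k|\le\mathsf Cr^{-1/2}(\operatorname{tr}P_k^c)^{1/2}|\delta Y_{2k+1}|=\mathcal O_*(h^{3/4}).\tag{D.1}$$
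Proposition 2.1 then gives $J_k(w^f_{2k},\rho)=\mathcal O_*(h^{5/4})$. For skew-symmetric $J$ one has $|\exp(J)x-x-Jx|\le\frac12|J|\,|Jx|$. Therefore
$$w'-w^f_{2k}=-K_k^\top\rho+\mathcal O_*(h^2),\qquad\rho'-\rho=K_kw^f_{2k}+\mathcal O_*(h^2).\tag{D.2}$$

*Step 2: the effect on the covariance.* Let $\mathcal H_k$ be generated by the whole fine noise and by $Y$ up to time $2kh$. The variables $e_k^c$ and $\rho$ at step $k$ are $\mathcal H_k$-measurable. The map $K_k$ is linear in $\delta Y_{2k+1}=\delta\mathcal I_{2k+1}+\mathcal O_*(h)$, and $\delta\mathcal I_{2k+1}$ is independent of $\mathcal H_k$. So (D.1) and (D.2) give
$$w_k^c-w_k^s=\mathrm{md}(h^{5/4})+\mathcal O_*(h^{7/4}),$$
in the Euclidean norm of the whole collection $1\le j\le\nu$. By (F2), $|z^c_k-z^s_k|=\mathcal O_*(h^{3/4})$. Hence
$$|\hat Q_k^c-\hat Q_k^s|\le\nu^{-1}\big(|z_k^c|+|z_k^s|\big)|z_k^c-z_k^s|=\mathcal O_*(h^{3/4}N^{-1/2}).$$
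By (B.1) the same bound holds for $Q^c_k-Q^s_k$, which is $\mathcal H_k$-measurable. By (F1), the innovation sums in $u^c$ and $u^s$ differ by $\mathcal O_*(h^{3/4}N^{-1/2})$.

*Step 3: the effect on the mean.* Let $\bar\Phi_k=r^{-1}\sum_{k'}\Phi_{2k'h}$, summed over those $k'<n/2$ that lie in the window after the one containing $k$. Step $k$ changes the $w^0$ term of (B.2) by $\sqrt{2r/N}\,\bar\Phi_kR^{1/2}(\rho'-\rho)$. The remainders from (D.2) sum to $\mathcal O_*(\sqrt{r/N}\,h)$. With Step 2 this gives
$$u^c-u^s=\sum_{k<n/2}\bar\Phi_k\,\mathcal Z\big(e_k^c,\sigma(\tilde P^c_k)w^f_{2k}\big)C^\top\delta Y_{2k+1}+\mathcal O_*(h^{3/4}N^{-1/2}).$$
On the other hand, (C.1) with $b=1$ reads
$$u^f-u^s=\sum_{k<n/2}\Phi_{2kh}\,\mathcal Z\big(z_k^s,\sigma_{2kh}w^f_{2k}\big)C^\top\delta\mathcal I_{2k+1}+\mathcal O_*(hN^{-1/2}).$$

*Step 4: comparison.* Let $\mathcal G_k$ be generated by the whole of $Y$ and $w^{0,f}$, the initial ensemble, and the $w^f_i$ with $i<2k$. In both sums the $k$th term is linear in $w^f_{2k}$, with $\mathcal G_k$-measurable coefficients. So the differences of corresponding terms are martingale differences.

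By Lemma B.2(a) and Step 2, $|e_k^c-z_k^s|=\mathcal O_*(1)$, whereas $|z_k^s|=\mathcal O_*(\sqrt N)$. Also $\sigma(\tilde P_k^c)-\sigma_{2kh}=\mathcal O_*(h+N^{-1/2})$. The $k$th difference is therefore
$$\mathcal O_*\Big(hN^{-1/2}\big(|\bar\Phi_k-\Phi_{2kh}|+\sqrt h+N^{-1/2}\big)\Big).$$
We have $|\bar\Phi_k-\Phi_{2kh}|=\mathcal O(rh)=\mathcal O(\sqrt h)$, except for the last $2r$ values of $k$, where it is $\mathcal O(1)$. By (F1) the differences sum to
$$\mathcal O_*\big(hN^{-1/2}+\sqrt h/N+\sqrt r\,hN^{-1/2}\big).$$
Since $\sqrt r\,h=\mathcal O(h^{3/4})$, the proof is complete. ∎

## E Proof of Theorem 3.1

Put $\ell=\log_2(1/\epsilon)$ and fix $\alpha\in(0,\frac12)$. By Lemmas B.1 and B.2(c), the safeguarded estimator satisfies
$$m^{ML}-\mathcal M_T=\sum_{l=0}^L(u_l^f-u_l^c)+\mathcal O_*\Big(\Delta_L+\sum_{l=0}^L\big(\Delta_lN_l^{-1/2}+N_l^{-1}\big)\Big),\tag{E.1}$$
where $u_0^c=0$. The terms of the first sum are orthogonal, being independent and centred given $Y$.

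In both allocations below, $\min_lN_l\ge\mathsf c/\epsilon$. By Lemma B.2(a), the safeguarded and unsafeguarded estimators then agree outside an event of probability $o(\epsilon^2)$. For the upper bounds it thus suffices to estimate (E.1).

**Upper bounds in parts 1 and 2.** Fix a block coupling and choose
$$L=\lceil\ell+\tfrac14\log_2\ell\rceil,\qquad N_l=\big\lceil(1+\alpha)\vartheta(O)\mathcal K\,\epsilon^{-2}L\Delta_l\big\rceil.$$
The remainder in (E.1) is $o(\epsilon)$, and each fixed level contributes $\mathcal O(\epsilon^2/L)$ to the MSE. By Proposition C.1, the MSE is at most $\epsilon^2/(1+\alpha)+o(\epsilon^2)$. The cost is
$$(1+\alpha+o(1))\,\vartheta(O)\mathcal K\,\epsilon^{-2}\ell^2.$$
Let $\alpha\to0$. For part 1 take $b=1$, and for part 2 use Lemma C.2.

**Part 3.** Choose $L=\lceil\ell\rceil$ and
$$N_l=\big\lceil\epsilon^{-2}\Delta_l^{5/4}+\epsilon^{-3/2}\Delta_l^{1/2}\big\rceil.$$
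The cost is $\mathcal O(\epsilon^{-2})$, and $\sum_l(\Delta_l^{3/4}N_l^{-1/2}+N_l^{-1})=\mathcal O(\epsilon)$. By Proposition D.1 and (E.1), the MSE is $\mathcal O(\epsilon^2)$. Rescaling $\epsilon$ gives the upper bound.

For any couplings, the last step of level $0$ adds to $m^{ML}$ a $\mathcal N(0,R/N_0)$ variable that is independent of everything else. By (F3), $\mathcal E\ge\mathsf c/N_0$, which gives the lower bound.

**Lower bound in part 2.** Take any unsafeguarded estimator with blind couplings and $\mathcal E\le\epsilon^2$. All estimates below are uniform in this choice. Let
$$\mathcal J=\{l:\alpha\ell\le l\le(1-\alpha)\ell\}.$$
By Lemma C.4, for small $\epsilon$ we have $\mathcal J\subset[l_*,L]$ and $N_l\ge\mathsf c\,\epsilon^{-2\alpha}$ on $\mathcal J$. Safeguard the levels in $\mathcal J$, keeping their noises. By Lemma B.2(a), this changes $\mathcal E$ by $o(\epsilon^2)$.

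Write the resulting error as $U+U'$, where
$$U=\sum_{l\in\mathcal J}\big(D_l-\mathbb E[D_l\mid Y]\big)=\mathcal O_*(\ell\epsilon^\alpha).$$
Conditional independence of the levels gives $\mathbb E[U\mid Y,U']=0$. Let $\Omega=\{|U'|\le\frac12\}$. Then
$$\mathbb P(\Omega^c)\le\mathbb P(|U|>\tfrac14)+\mathbb P(|U+U'|>\tfrac14)=\mathcal O(\epsilon^2).$$
Hölder's inequality with $q>1/\alpha$ gives
$$\mathbb E[|U|^2;\Omega^c]=\mathcal O(\ell^2\epsilon^{2\alpha+2-2/q})=o(\epsilon^2).$$
On $\Omega$ we have
$$\mathbb E[|U|^2;\Omega]\le\mathbb E[|U+U'|^2;\Omega]\le\mathbb E\big[|U+U'|^2\wedge1\big]+\mathbb E\big[(1+|U|)^2;|U|>\tfrac12\big]\le\epsilon^2+o(\epsilon^2).$$
Therefore
$$\sum_{l\in\mathcal J}\mathcal V_l=\mathbb E|U|^2\le(1+o(1))\epsilon^2.\tag{E.2}$$
By Cauchy–Schwarz, Proposition C.3 and (E.2),
$$\mathrm{Cost}\ge\frac{(\#\mathcal J)^2}{\sum_{l\in\mathcal J}\Delta_l/N_l}\ge(1-2\alpha)^2(\theta\mathcal K-o(1))\,\epsilon^{-2}\ell^2.\tag{E.3}$$
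Let $\alpha\to0$.

**Lower bound in part 1.** Proposition C.3 and (E.2) give $N_l\ge\mathsf c\,\epsilon^{-2}\Delta_l$ on $\mathcal J$. Hence $N_l\Delta_l\to\infty$ uniformly on $\mathcal J$, and the remainder $\tau$ is $o(\sqrt{\Delta_l/N_l})$ there.

For the synchronous coupling, Lemma B.2(c) and Proposition C.1 now give $\mathcal V_l=(\mathcal K+o(1))\Delta_l/N_l$ on $\mathcal J$. So (E.3) holds with $\theta$ replaced by $1$, and letting $\alpha\to0$ completes the proof. ∎
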